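# Stopping When Parallel Runs Agree Costs at Most Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few independent runs of a stochastic optimization algorithm give a $t$-based confidence interval at almost no cost. They also suggest when to stop, namely as soon as they agree. We ask what such stopping does to the interval. With six runs, a 99.9% interval can miss thirteen times as often as it should. We prove that one correction suffices for every symmetric convex measure of disagreement, in any dimension and with any covariance, tolerance and budget: with $K$ runs, replace $K-1$ by $K-3$ in both the sample variance and the $t$ quantile. The correction is sharp, and no multiplier works for $K\le 3$. Moreover, the loss is shared among directions. Summed over any number of uncorrelated linear functionals, the excess noncoverage is at most the worst case for a single one. These bounds hold exactly in the Brownian limit. For averaged stochastic gradient descent they hold up to an error that is polynomially small in the burn-in, uniformly over rules that treat the runs symmetrically.

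## 1 Introduction

Let $x^*\in\mathbb R^d$ minimize $F(x)=\mathbb E f(x,\xi)$. Suppose a stochastic algorithm is run on $K$ independent data streams, with outputs $\hat x_n^{(1)},\dots,\hat x_n^{(K)}$ after $n$ steps and average $\bar x_{K,n}$. For a linear functional $v^\top x^*$, Zhu, Lou, Wei and Wu [19] study the interval

$$
\widehat{\mathrm{CI}}_{v,n}(c)=v^\top\bar x_{K,n}\pm \frac{c\,\hat\sigma_{v,n}}{\sqrt K},\qquad 
\hat\sigma_{v,n}^2=\frac1{K-1}\sum_{k=1}^K\{v^\top(\hat x_n^{(k)}-\bar x_{K,n})\}^2, \tag{1}
$$

with $c=t_{1-\alpha/2,K-1}$. They recommend about six runs, and they bound the relative error of coverage so that $\alpha$ may be very small.

Their guarantee is for an iteration $n$ chosen in advance. Their algorithm, however, can display the spread of the runs at every iteration, and a user will naturally stop once the spread is small. This selects a time at which the denominator of the $t$-statistic tends to be too small. Since $K$ is fixed, the effect does not fade as the data accumulate.

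The user will typically monitor the whole parameter vector, for example through the largest distance between two runs, and then report many intervals. The stopped $t$-statistic is then not pivotal. Its law depends on the criterion and on a covariance matrix that the $K$ outputs cannot estimate consistently. Our question is whether a single multiplier $c$ is nevertheless valid in all these cases.

### 1.1 Background: existing inference after stopping

Three lines of work are relevant.

- **Fixed-width rules.** Stein [15] sets the sample size from a pilot sample. Chow and Robbins [6] and Glynn and Whitt [11] justify fully sequential rules when the variance estimator is strongly consistent. The estimator in (1) is not consistent.
- **A fixed number of replications.** The closest work is that of Dong and Glynn [9]. They stop a scalar simulation when its own interval becomes short. With at least four replications or batches, they find the limit law in closed form as the tolerance vanishes. Their limit is the extreme case of our theorem, and Proposition 1(i) below is their result in our notation. We know of no earlier bound for a criterion that involves other directions.
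- **Confidence sequences.** Xie et al. [18] construct asymptotic confidence sequences for averaged stochastic approximation from an estimate of the covariance. Anytime-valid error bounds for iterative algorithms appear in [2, 3], and anytime-valid $t$-intervals with growing degrees of freedom in [16]. These methods protect against all stopping rules, at the price of a multiplier that grows with time.

The recent Student approximation for parallel runs in online quantile regression [17], like that of [19], concerns a fixed $n$.

### 1.2 Contribution

- **One correction for all convex criteria.** The $t$-interval with $K-3$ degrees of freedom is valid at every level and in every direction (Theorem 2). No smaller multiplier has this property.
- **The loss is shared.** The excess noncoverage in different directions is controlled by one positive semidefinite matrix of trace at most one. Bonferroni intervals for many weakly correlated functionals therefore need almost no correction (Corollary 1).
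- **A uniform guarantee for the algorithm.** The bounds transfer to averaged stochastic gradient descent (ASGD) under the conditions of [19] and a nonsingular noise covariance. The error depends on the stopping rule only through its burn-in (Theorem 3).

## 2 Inference with stopped parallel runs

### 2.1 Agreement rules

Let $D_n$ be the $K\times d$ matrix with rows $(\hat x_n^{(k)}-\bar x_{K,n})^\top$. A *criterion* is a seminorm $g$ on $\mathbb R\times\mathbb R^{K\times d}$ such that $g(-a,D)=g(a,D)$ and $n_0:=g(1,0)^2>0$. Given a budget $n_1\ge n_0$, possibly infinite, the corresponding *agreement rule* is

$$
\hat\tau=\min\{n:\ g(n^{-1/2},D_n)\le1\}\wedge n_1. \tag{2}
$$

A criterion is convex and even in each of its two arguments. It is therefore nondecreasing along rays in each, and

$$
g(a,D)\ge\max\{\sqrt{n_0}\,|a|,\ g(0,D)\}. \tag{3}
$$

In particular $\hat\tau\ge n_0$, so $n_0$ is the burn-in.

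The choice $g(a,D)=\max\{\sqrt{n_0}|a|,\|D\|/\epsilon\}$ stops at the first $n\ge n_0$ with $\|D_n\|\le\epsilon$. Here $\|D_n\|$ may be:

- the largest of any finite collection of weighted interval widths;
- the largest distance between two runs, in any norm;
- the square root of the trace, or of the top eigenvalue, of the sample covariance.

More generally, (2) covers a rule $\varphi(n^{-1/2},D_n)\le\epsilon$ whenever $\varphi$ is finite, convex and even in each argument, and $\varphi(0,0)<\epsilon<\sup_a\varphi(a,0)$. One takes $g$ to be the gauge of $\{\varphi\le\epsilon\}$. This includes penalized rules such as $\hat\sigma_{v,n}+1/n\le\epsilon$, of the kind used in [6, 11].

### 2.2 Adjusted $t$-interval

For $K\ge4$, put

$$
c^*_\alpha=\sqrt{\frac{K-1}{K-3}}\;t_{1-\alpha/2,K-3}.
$$

**Algorithm 1 (Parallel inference with stopping).** Update the $K$ runs until time $\hat\tau$. For each direction $v$ of interest, report $\widehat{\mathrm{CI}}_{v,\hat\tau}(c_\alpha^*)$.

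Equivalently, divide the sum of squares in (1) by $K-3$ and use the $t_{K-3}$ quantile. The directions are deterministic, but they need not be related to $g$.

## 3 Theoretical guarantee

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and the runs are independent and identically distributed.

### 3.1 Path approximation for ASGD

Stopping depends on the whole trajectory, so a Gaussian approximation at a single time is not enough. Let $x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i)$, with $x_0$ fixed, $\eta_i=\eta i^{-\beta}$ and $\beta\in(1/2,1)$. The ASGD output is $\hat x_n=n^{-1}\sum_{i=1}^nx_i$. Write $A=\nabla^2F(x^*)$ and $\Delta(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$. We use the conditions of [19], together with nondegeneracy of the noise.

**Assumption 1.** The function $F$ is strongly convex, $\nabla F$ is Lipschitz, and $|\nabla F(x)-A(x-x^*)|\lesssim|x-x^*|^2$. For some $q>4$, the map $x\mapsto\Delta(x,\xi)$ is Lipschitz from $\mathbb R^d$ into $L^q$. The matrix $S=\operatorname{Cov}\Delta(x^*,\xi)$ is nonsingular.

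**Theorem 1.** *Suppose Assumption 1 holds. Let $\Sigma=A^{-1}SA^{-1}$ and $0<\gamma<\min\{\beta-1/2,(1-\beta)/4\}$. On a suitable probability space there is a standard Brownian motion $W$ in $\mathbb R^d$ such that*

$$
\mathbb E\sup_{n\ge1}\,n^{\gamma-1/2}\,\big|n(\hat x_n-x^*)-\Sigma^{1/2}W_n\big|<\infty. \tag{4}
$$

Approximations of this kind are known; see [18] for an almost sure version. We include a short proof of the form we need.

### 3.2 Main results

Motivated by (4), define the *Brownian model* by

$$
\hat x_s^{(k)}=x^*+\Sigma^{1/2}W_s^{(k)}/s,\qquad s>0,
$$

where $\Sigma$ is positive definite and the $W^{(k)}$ are independent standard Brownian motions. In this model, $\tau$ denotes the rule (2) in continuous time. With $T_j$ a Student variable on $j$ degrees of freedom, let

$$
p(c)=\mathbb P(|T_{K-1}|>c),\qquad p^*(c)=\mathbb P\Big(|T_{K-3}|>c\sqrt{\tfrac{K-3}{K-1}}\Big).
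$$

Then $p\le p^*$ and $p^*(c^*_\alpha)=\alpha$. For $v\ne0$, write $w_v=\Sigma^{1/2}v/|\Sigma^{1/2}v|$.

**Theorem 2.** *Consider the Brownian model with $K\ge4$ and any $d$. For every agreement rule there is a positive semidefinite matrix $Q$ with $\operatorname{tr}Q\le1$ such that, for all $v\neq0$ and $c>0$,*

$$
0\le \mathbb P\{v^\top x^*\notin\widehat{\mathrm{CI}}_{v,\tau}(c)\}-p(c)\le (w_v^\top Qw_v)\,\{p^*(c)-p(c)\}. \tag{5}
$$

*In particular, $\widehat{\mathrm{CI}}_{v,\tau}(c_\alpha^*)$ has coverage at least $1-\alpha$ for every $\alpha\in(0,1)$.*

So an agreement rule never improves coverage, and $w_v^\top Qw_v$ bounds the share of the worst-case loss that falls on direction $v$.

**Corollary 1.** *In the setting of Theorem 2, let $v_1,\dots,v_m$ be nonzero. Let $\Lambda$ be the largest eigenvalue of their correlation matrix $(w_{v_i}^\top w_{v_j})_{i,j}$. Then*

$$
\sum_{j=1}^m\mathbb P\{v_j^\top x^*\notin\widehat{\mathrm{CI}}_{v_j,\tau}(c)\}\le m\,p(c)+\Lambda\{p^*(c)-p(c)\}.
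$$

*For the unadjusted Bonferroni multiplier $c=t_{1-\alpha/(2m),K-1}$, the right side is at most $\alpha+C_K\Lambda(\alpha/m)^{(K-3)/(K-1)}$.*

Thus at a fixed familywise level, stopping is asymptotically free when $\Lambda=o(m^{(K-3)/(K-1)})$. For a single interval, the full price can be incurred.

**Proposition 1.** *In the Brownian model, fix $v\ne0$ and $c>0$. Take $g(a,D)=\max\{\sqrt{n_0}|a|,|Dv|/\epsilon\}$ and $n_1=\infty$. As $\epsilon^2n_0\to0$, the noncoverage probability of $\widehat{\mathrm{CI}}_{v,\tau}(c)$ tends to*

*(i) $p^*(c)$ if $K\ge4$;*

*(ii) $1$ if $K\in\{2,3\}$.*

**Remark 1 (Convexity).** Some restriction on the rule is necessary. Consider stopping at the first $s\ge n_0$ with $\hat\sigma_{v,s}\le\delta s^{-1/2}$. The corresponding set of pairs $(a,D)$ is symmetric and star-shaped, but not convex. The rule stops almost surely, because $\sqrt s\,D_sv$ is a recurrent Ornstein–Uhlenbeck process in the time $\log s$. For each fixed $c$, its coverage tends to zero with $\delta$.

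We now return to the algorithm. Only the following property is used.

**Assumption 2.** A single run satisfies (4) for some positive definite $\Sigma$ and some $\gamma\in(0,1/2)$.

**Theorem 3.** *Suppose Assumption 2 holds and $K\ge4$. There is a constant $C$, depending only on $K$, $\gamma$ and the law of one run, with the following property. Take any agreement rule with $n_0\ge1$ whose criterion is invariant under permutations of the runs. Then there is a matrix $Q$ as in Theorem 2 for which both inequalities in (5) hold at $\hat\tau$, up to an additive error $C(1+c)n_0^{-\gamma/5}$. Consequently, after enlarging $C$,*

$$
\frac{\mathbb P\{v^\top x^*\notin\widehat{\mathrm{CI}}_{v,\hat\tau}(c^*_\alpha)\}}{\alpha}\le1+C\,\alpha^{-\frac{K-2}{K-3}}\,n_0^{-\gamma/5}
\qquad\text{for all }v\ne0,\ \alpha\in(0,1).
$$

No relation between the tolerance, the budget and the burn-in is required beyond $n_1\ge n_0$. The level $\alpha$ may tend to zero polynomially in $n_0$. The proof also shows that both parts of Proposition 1 carry over to the algorithm.

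## 4 Numerical illustration

The following values are computed from the Student distribution. By Theorem 2 and Proposition 1, the fourth column is the exact worst case over agreement rules in the Brownian model.

| $K$ | $\alpha$ | Usual multiplier | Its worst noncoverage | Adjusted multiplier |
|---|---|---|---|---|
| 6 | 0.05 | 2.57 | 0.141 | 4.11 |
| 6 | 0.01 | 4.03 | 0.052 | 7.54 |
| 6 | 0.001 | 6.87 | 0.013 | 16.68 |
| 10 | 0.05 | 2.26 | 0.086 | 2.68 |
| 10 | 0.01 | 3.25 | 0.024 | 3.97 |
| 10 | 0.001 | 4.78 | 0.004 | 6.13 |

Without adjustment, the worst relative error grows like $\alpha^{-2/(K-1)}$, so high confidence levels suffer most. The table also favors using more than six runs when stopping is planned.

For Corollary 1, take $K=6$ and fifty uncorrelated functionals, each with an unadjusted 99.9% interval. Adding their separate worst cases bounds the familywise error by 0.65. The corollary bounds it by 0.062. For a thousand uncorrelated functionals at familywise level 0.05, the bound is below 0.053.

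## 5 Discussion

The same few runs can decide when to stop and quantify the remaining uncertainty. For any convex notion of agreement, this double use costs at most two degrees of freedom, and the loss is shared among uncorrelated directions.

We have not optimized the exponent in Theorem 3. Our results do not cover rules that inspect the average itself, such as stopping at significance, which call for confidence sequences. Whether $K-3$ degrees of freedom also suffice for the Hotelling ellipsoid of [19] remains open.

## Appendix A. Proof

### A.1 Proof of Theorem 1

Take $x^*=0$. By [19, Appendix A.1], $\|x_i\|_{L^4}\lesssim i^{-\beta/2}$. Summation by parts, as in [13], gives

$$
\begin{aligned}
A\sum_{i=1}^nx_{i-1}={}&\sum_{i\le n}\Delta(0,\xi_i)+\sum_{i\le n}\{\Delta(x_{i-1},\xi_i)-\Delta(0,\xi_i)\}-\sum_{i\le n}\{\nabla F(x_{i-1})-Ax_{i-1}\}\\
&+\sum_{1\le i<n}(\eta_{i+1}^{-1}-\eta_i^{-1})x_i+\frac{x_0}{\eta_1}-\frac{x_n}{\eta_n}.
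\end{aligned}
$$

We bound expected maxima over $n\le M$. The second sum contributes $O(M^{(1-\beta)/2})$ by Doob's inequality. The third and fourth contribute $O(M^{1-\beta})$ and $O(M^{\beta/2})$ by the triangle inequality.

For the last term, cut $[M,2M]$ into $O(M^{1-\beta})$ blocks of length at most $M^\beta$. On each block, $\max|x_n|$ has $L^4$ norm $O(M^{-\beta/2})$. Indeed, this bound holds for the initial value, for the total drift $\sum\eta_i|\nabla F(x_{i-1})|$, and, by Burkholder's inequality, for the maximum of the martingale part. Summing fourth powers over the blocks gives

$$
\Big\|\max_{M\le n\le2M}|x_n|/\eta_n\Big\|_{L^4}\lesssim M^{\beta/2+(1-\beta)/4}=M^{(1+\beta)/4}.
$$

By [12], $M$ i.i.d. centered vectors with finite fourth moment and nonsingular covariance can be coupled with i.i.d. Gaussian vectors of the same covariance so that the maximal difference of partial sums has $L^4$ norm $O(M^{1/4})$. Apply this to the $\Delta(0,\xi_i)$, independently on dyadic blocks, and interpolate the Gaussian sums by Brownian bridges. Since $n\hat x_n=\sum_{i\le n}x_{i-1}+x_n-x_0$, we obtain

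$$
\mathbb E\max_{n\le M}|n\hat x_n-\Sigma^{1/2}W_n|\lesssim M^{1-\beta}+M^{(1+\beta)/4}.
$$

Multiplying by $M^{\gamma-1/2}$ and summing over dyadic $M$ proves (4). ∎

### A.2 Proof of Theorem 2 and Corollary 1

We use four published results.

- **Anderson [1].** If $\mathcal C=-\mathcal C$ is convex and $X,X'$ are centered Gaussian with $\operatorname{Cov}X\preceq\operatorname{Cov}X'$, then $\mathbb P(X\in\mathcal C)\ge\mathbb P(X'\in\mathcal C)$.
- **Borell [4].** If $\mathcal C$ is a convex body and $B$ is a standard Brownian motion, then $x\mapsto\mathbb P(x+B_t\in\mathcal C\text{ for some }t\in[0,1])$ is quasi-concave, meaning that its superlevel sets are convex. By orthogonal projection, this also holds when $\mathcal C$ is a ball of a seminorm.
- **The (B) theorem [7].** If $\mathcal C=-\mathcal C$ is convex and $X$ is standard Gaussian in $\mathbb R^N$, then $\mathbb P\{X\in\operatorname{diag}(e^{t_1},\dots,e^{t_N})\,\mathcal C\}$ is log-concave in $(t_1,\dots,t_N)$.
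- **Prékopa [14].** Marginals of log-concave functions are log-concave.

**Notation.** Put $J=K-1$. Let $H$ be a $K\times J$ matrix with orthonormal columns orthogonal to $\mathbf 1$. From now on, $W_s$ is the $K\times d$ matrix with rows $W_s^{(k)\top}$. Set

$$
Y_s=W_s/\sqrt s,\qquad R_s=H^\top W_s,\qquad Z_s=R_s/\sqrt s.
$$

Then $R$ is a standard Brownian motion in $\mathbb R^{J\times d}$, independent of $\mathbf 1^\top W$, and $D_s=HR_s\Sigma^{1/2}/s$. For $z\in\mathbb R^{J\times d}$, we write $g(a,z)$ for $g(a,Hz\Sigma^{1/2})$. By homogeneity,

$$
\tau=\inf\{s:\ g(1,Z_s)\le\sqrt s\}\wedge n_1.
$$

By Brownian scaling, we may assume in this subsection that $n_0=1$.

Fix $w=w_v$ and $b=c/\sqrt J$. Since $\tau$ is a function of $R$, the variable $\zeta=\mathbf 1^\top Y_\tau w/\sqrt K$ is standard normal and independent of $Z_\tau$. The interval misses exactly when

$$
|\zeta|>b\,|Z_\tau w|. \tag{6}
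$$

The main task is to bound the Laplace transform of $|Z_\tau w|^2$.

**Step 1: The conditional probability of having stopped is quasi-concave.** Let $B$ be a standard Brownian motion in $\mathbb R^{J\times d}$, and define

$$
X(a,x)=\min_{0\le t\le1}g\big(\sqrt{a^2+t},\,x+B_t\big),\qquad h(a,x)=\mathbb P\{X(a,x)\le1\}.
$$

By (3), allowing $t>1$ would not change $h$.

The process $\tilde R_t=tR_{1/t}$ is a Brownian motion. For $1\le s<n_1$, we have $\tau\le s$ if and only if $g(\sqrt t,\tilde R_t)\le1$ for some $t\ge1/s$. The Markov property of $\tilde R$ at time $1/s$ gives

$$
\mathbb P(\tau>s\mid Z_s=z)=\psi_s(z),\qquad\text{where }\ \psi_s(z):=1-h(s^{-1/2},s^{-1/2}z). \tag{7}
$$

We claim that $h$ is quasi-concave in $(a,x)$; see [5] for related results. We use the known device of representing time by many extra space coordinates [8].

Since $g$ is nondecreasing in $|a|$, the function $(y,x)\mapsto g(|y|/\sqrt M,x)$ is a seminorm on $\mathbb R^M\times\mathbb R^{J\times d}$. Let $X_M(a,x)$ be its minimum over $t\in[0,1]$ along the Brownian path $(a\sqrt M e_1+B^0_t,\ x+B_t)$. By Borell's theorem, $\mathbb P\{X_M(a,x)\le\ell\}$ is quasi-concave in $(a,x)$ for each $\ell>0$.

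As $M\to\infty$, we have $|a\sqrt Me_1+B_t^0|^2/M\to a^2+t$ uniformly on $[0,1]$, in probability. Hence $X_M(a,x)\to X(a,x)$ in probability. For any three collinear points, the quasi-concavity inequality therefore passes to the limit for all but countably many $\ell$. Letting $\ell\downarrow1$ through admissible values proves the claim.

**Step 2: A logarithmic representation.** For $u\in(0,1)$, the set $\{h\ge u\}$ is convex and symmetric in each argument. It contains $\{g\le1\}$ and lies in $\{|a|\le1\}$. Its gauge $g_u$ is thus a seminorm, even in each argument, with $|a|\le g_u(a,z)\le g(a,z)$.

The point $s^{-1/2}(1,z)$ lies outside this set when $\sqrt s<g_u(1,z)$ and inside it when $\sqrt s>g_u(1,z)$. Writing $1-h=\int_0^1\mathbb 1\{h<u\}\,du$ and using Tonelli's theorem, we obtain

$$
U(z):=\frac12\int_1^\infty\psi_s(z)\,\frac{ds}s=\int_0^1\log g_u(1,z)\,du. \tag{8}
$$

In particular, $0\le U(z)\le\log g(1,z)$. For $r\ge0$ we have $g_u(1,e^rz)=e^rg_u(e^{-r},z)\le e^rg_u(1,z)$, so

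$$
U(e^rz)\le U(z)+r. \tag{9}
$$

**Step 3: Monotonicity and convexity in one direction.** Let $G$ be a standard Gaussian $J\times d$ matrix, and let $G_r=G\{I+(e^r-1)ww^\top\}$. For measurable $\phi$ of polynomial growth, differentiating the Gaussian density gives

$$
\frac d{dr}\mathbb E\phi(G_r)=\mathbb E\big[\phi(G_r)(|Gw|^2-J)\big]. \tag{10}
$$

Each $\psi_s$ has symmetric convex sublevel sets, so Anderson's inequality yields

$$
\frac d{dr}\mathbb E\psi_s(G_r)\ge0. \tag{11}
$$

Hence $\Psi(r):=\mathbb EU(G_r)$ is nondecreasing.

We next show that $\Psi$ is convex. By (8), it suffices to treat $\mathbb E\log g_u(1,G_r)$ for a fixed $u$. Let $G^0$ be an independent standard Gaussian vector in $\mathbb R^M$, and put $V_r=g_u(|G^0|/\sqrt M,G_r)$. This is a seminorm evaluated at a standard Gaussian vector in which $J$ orthonormal coordinates have been multiplied by $e^r$. By the (B) theorem, $\mathbb P(V_r\le e^y)$ is jointly log-concave in $(r,y)$. For $0<\theta<1$, Prékopa's theorem then shows that

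$$
\mathbb EV_r^{-\theta}=\theta\int_{\mathbb R}e^{-\theta y}\,\mathbb P(V_r\le e^y)\,dy
$$

is log-concave in $r$. It is finite because $V_r\ge|G^0|/\sqrt M$. Therefore

$$
\mathbb E\log V_r=\lim_{\theta\downarrow0}\big(-\theta^{-1}\log\mathbb EV_r^{-\theta}\big)
$$

is convex in $r$. Homogeneity and monotonicity along rays give $|\log g_u(a,z)-\log g_u(1,z)|\le|\log a|$ for $a>0$. Since $\mathbb E\big|\log(|G^0|/\sqrt M)\big|\to0$, letting $M\to\infty$ proves the convexity.

**Step 4: The matrix $Q$.** Define

$$
Q=\mathbb E\big[U(G)\,(G^\top G-JI_d)\big].
$$

This matrix does not depend on $w$. By (10), $w^\top Qw=\Psi'(0)\ge0$ for every unit vector $w$. Differentiating the Gaussian density again and using (9),

$$
\operatorname{tr}Q=\mathbb E\big[U(G)(|G|^2-Jd)\big]=\frac d{dr}\mathbb EU(e^rG)\Big|_{r=0}\le1.
$$

**Step 5: The Laplace transform.** For $\lambda>0$, let $\phi_\lambda(z)=\exp(-\lambda|zw|^2/2)$. In the time $\log s$, the process $Z$ is a stationary Ornstein–Uhlenbeck process with generator $\mathcal L\phi=\frac12(\operatorname{tr}\nabla^2\phi-z\cdot\nabla\phi)$. Direct differentiation gives

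$$
\mathcal L\phi_\lambda(z)=\frac\lambda2\big\{(1+\lambda)|zw|^2-J\big\}\phi_\lambda(z).
$$

Both $\mathcal L\phi_\lambda$ and $\nabla\phi_\lambda$ are bounded. Also $\mathbb E\log\tau<\infty$, since $\mathbb P(\tau>s)\le\mathbb P\{g(1,G)>\sqrt s\}$. Dynkin's formula and (7) therefore give

$$
\mathbb E\phi_\lambda(Z_\tau)=(1+\lambda)^{-J/2}+\int_1^{n_1}\mathbb E\big[\mathcal L\phi_\lambda(G)\,\psi_s(G)\big]\frac{ds}s.
$$

Weighting the law of $G$ by $\phi_\lambda$ produces $(1+\lambda)^{-J/2}$ times the law of $G_r$, where $r=-\frac12\log(1+\lambda)<0$. At this value of $r$, (10) gives

$$
\mathbb E\phi_\lambda(Z_\tau)=\frac{1+\lambda\kappa}{(1+\lambda)^{J/2}},\qquad 
\kappa=\frac12\int_1^{n_1}\frac d{dr}\mathbb E\psi_s(G_r)\,\frac{ds}s.
$$

By (11), $\kappa\ge0$, and extending the integral to infinity can only increase it. By (8), (10) and Fubini's theorem, the extended integral equals $\Psi'(r)$. Convexity gives $\Psi'(r)\le\Psi'(0)=w^\top Qw$. Writing $\omega=w^\top Qw$, we conclude that

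$$
(1+\lambda)^{-J/2}\le\mathbb Ee^{-\lambda|Z_\tau w|^2/2}\le(1-\omega)(1+\lambda)^{-J/2}+\omega(1+\lambda)^{-(J-2)/2}. \tag{12}
$$

**Step 6: Coverage.** The two powers in (12) are the Laplace transforms of $\chi^2_{K-1}$ and $\chi^2_{K-3}$ at $\lambda/2$. Craig's polar formula for the normal tail states that, for $y\ge0$,

$$
\mathbb P(|\zeta|>b\sqrt y)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{b^2y}{2\sin^2\theta}\Big)d\theta.
$$

Set $\lambda=b^2/\sin^2\theta$ in (12) and average over $\theta$. In view of (6), this gives (5). ∎

For Corollary 1, sum (5) over $j$ and use

$$
\sum_jw_{v_j}^\top Qw_{v_j}\le\lambda_{\max}\Big(\sum_jw_{v_j}w_{v_j}^\top\Big)\operatorname{tr}Q\le\Lambda.
$$

The last assertion follows from $p(c)\asymp(1+c)^{-(K-1)}$ and $p^*(c)\asymp(1+c)^{-(K-3)}$. ∎

### A.3 Proof of Proposition 1

After rescaling time, $\tau=\inf\{s\ge s_0:|B_s|\le s\}$, where $B=Rw$ is a Brownian motion in $\mathbb R^J$ and $s_0=\epsilon^2n_0/(v^\top\Sigma v)\to0$. We have $|Z_\tau w|^2\le\tau$, with equality when $\tau>s_0$.

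Suppose $J\ge3$, and let $T$ be the last time that $tB_{1/t}$ visits the closed unit ball. By Getoor [10], $T$ has density proportional to $t^{-J/2}e^{-1/(2t)}$, so $1/T\sim\chi^2_{J-2}$. On the event $\{1/T>s_0\}$, whose probability tends to one, $|Z_\tau w|^2=\tau=1/T$. Now (6) gives (i).

If $J\le2$, the process $tB_{1/t}$ visits the unit ball at arbitrarily large times. Hence $\tau\to0$ almost surely as $s_0\to0$, and (6) gives (ii). ∎

### A.4 Proof of Theorem 3

Couple the runs independently as in (4), and keep the notation of A.2 without rescaling time. Let $\hat Y_n$ have rows $\sqrt n(\hat x_n^{(k)}-x^*)^\top\Sigma^{-1/2}$, and put $\hat Z_n=H^\top\hat Y_n$. By (4) and the Gaussian tails of Brownian increments,

$$
\Xi=\sup_{s\ge1}s^\gamma|\hat Y_{\lceil s\rceil}-Y_s|
$$

has finite mean. Put $\delta=n_0^{-\gamma/5}$ and $\varepsilon=J\delta^3$. By enlarging $C$, we may assume $\varepsilon\le1/2$. No constant below depends on the rule.

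**Step 1: The criterion is approximated in relative error.** Let $L=\max_{|z|=1}g(0,z)$. A supporting functional at a maximizer gives a matrix $E$ with $|E|=1$ and $g(0,z)\ge L|\langle E,z\rangle|$ for all $z$.

Permutations of the runs act on $z$ through the standard $J$-dimensional representation $O_\pi$ of the symmetric group, which is absolutely irreducible. Invariance of $g$ and Schur orthogonality give

$$
g(0,z)^2\ge\frac{L^2}{K!}\sum_\pi\langle E,O_\pi z\rangle^2=\frac{L^2}J|zE^\top|^2.
$$

The matrix $E^\top E$ has trace one and rank at most $J$. If $w_0$ is a top unit eigenvector, it follows from (3) that

$$
g(1,z)\ge g(0,z)\ge L|zw_0|/J. \tag{13}
$$

The Brownian motion $Rw_0$ has dimension $J\ge3$. Three-dimensional Brownian motion started at $x$ hits the centered ball of radius $r$ with probability at most $r/|x|$. Apply this to three coordinates of $Rw_0$ from each time $2^jn_0$. This gives

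$$
\mathbb P\big\{|Z_sw_0|<\delta(n_0/s)^\gamma\text{ for some }s\ge n_0\big\}\lesssim\sum_{j\ge0}\delta2^{-j\gamma}\lesssim\delta.
$$

Also $\mathbb P(\Xi>1/\delta)\lesssim\delta$. Outside these two events, (13) and the bound $|g(1,z)-g(1,z')|\le L|z-z'|$ show that, for all $s\ge n_0$,

$$
|\hat Y_{\lceil s\rceil}-Y_s|\le\delta^4(n_0/s)^\gamma,\qquad
\Big|\frac{g(1,\hat Z_{\lceil s\rceil})}{g(1,Z_s)}-1\Big|\le\varepsilon. \tag{14}
$$

**Step 2: The stopping times are close.** Let $\tau_\ell=\inf\{s:\ell\,g(1,Z_s)\le\sqrt s\}\wedge n_1$, and put $\rho=\tau_{1-\varepsilon}$. Then $\rho\ge n_0/4$. On the event (14),

$$
\rho\le\hat\tau\le\tau_{1+\varepsilon}+1.
$$

When $n_1=\infty$, Brownian scaling shows that $\tau_\ell$ has the law of $\ell^2\tau_1$. A finite budget can only reduce the ratio $\tau_{1+\varepsilon}/\rho$, which is at least one. Therefore

$$
\mathbb E\log(\tau_{1+\varepsilon}/\rho)\le2\log\frac{1+\varepsilon}{1-\varepsilon}\lesssim\delta^3.
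$$

Put $\rho'=(\tau_{1+\varepsilon}+1)\wedge2\rho$. Since $(\rho'-\rho)/\rho\le2\log(\tau_{1+\varepsilon}/\rho)+4/n_0$, we get $\mathbb E\{(\rho'-\rho)/\rho\}\lesssim\delta^3$. In particular, $\mathbb P(\rho'=2\rho)\lesssim\delta^3$.

Both $\rho$ and $\rho'$ are stopping times of $W$. Doob's inequality, applied conditionally at time $\rho$, gives

$$
\mathbb E\sup_{\rho\le s\le\rho'}\frac{|W_s-W_\rho|^2}{\rho}\lesssim\delta^3.
$$

Together with Markov's inequality and (14), this shows that with probability $1-O(\delta)$,

$$
\big|\sqrt{\hat\tau/\rho}\;\hat Y_{\hat\tau}-Y_\rho\big|\le\delta+\sqrt2\,\delta^4\le3\delta. \tag{15}
$$

**Step 3: Coverage.** The algorithm's interval misses exactly when $|\mathbf 1^\top\hat Y_{\hat\tau}w|/\sqrt K>b|H^\top\hat Y_{\hat\tau}w|$. This condition is unchanged when $\hat Y_{\hat\tau}$ is multiplied by a positive number.

Let $\zeta=\mathbf 1^\top Y_\rho w/\sqrt K$. On the event (15), the condition can disagree with its Brownian counterpart at $\rho$ only if

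$$
\big||\zeta|-b|Z_\rho w|\big|\le3(1+b)\delta.
$$

As $\zeta$ is standard normal and independent of $Z_\rho$, this has probability $O((1+c)\delta)$. So the two noncoverage probabilities differ by $O((1+c)\delta)$.

The time $\rho$ is an agreement rule with criterion $(1-\varepsilon)g$, so Theorem 2 applies to it. The relative error bound follows from $1+c^*_\alpha\lesssim\alpha^{-1/(K-3)}$. ∎

Finally, consider the rule of Proposition 1 with $\epsilon^2n_0$ held fixed. Then $L\lesssim\sqrt{n_0}\le g(1,z)$, so for large $n_0$ the bounds (14) follow from $\Xi\le1/\delta$ alone, for every $K\ge2$. Steps 2 and 3 are unchanged. Letting $n_0\to\infty$ and then $\epsilon^2n_0\to0$ transfers both parts of Proposition 1 to any algorithm satisfying Assumption 2.
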